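# Limits of Hellinger oracle inequalities under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations protected by local $\alpha$-differential privacy, $\alpha\le1$, and let $N=n\alpha^2$. Sart proved a non-interactive Hellinger oracle inequality for dyadic histograms on $[0,1]$. For $D$ cells of depth $O(\log n)$, its remainder is $D/\sqrt N$ up to logarithms. We determine how far this extends to other linear models.

For piecewise polynomials of fixed degree at least two on $D\le\sqrt N$ given boxes of $[0,1]^d$, $d\ge2$, the best non-interactive remainder is of exact order $(D^2/N)^{3/(d+5)}$. With $r$ rounds of interaction, a remainder of order $N^{-1/2}\log N$ is available in every finite-dimensional linear model if the approximation term is raised to the power $1-2^{-r}$. No larger power is valid for all models, even with model-dependent constants. For an explicit model of polylogarithmic dimension, recovering the power one up to logarithmic factors takes $\log_2\log N-\log_2\log\log N+O(1)$ rounds.

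## 1. Introduction

Let $X_1,\dots,X_n$ be independent with a common density $f$ on $[0,1]^d$. The statistician only sees randomised versions $Y_i$ of these variables. In the non-interactive setting, $Y_i$ is drawn from a kernel $Q_i(\cdot\mid X_i)$ such that
$$Q_i(A\mid x)\le e^\alpha Q_i(A\mid x')\qquad\text{for all }A,x,x'.\tag{1}$$
In the interactive setting, the messages are collected in several rounds, and the kernels may depend on the previous rounds. We always suppose that $\alpha\in(0,1]$ and $N=n\alpha^2\ge3$. The loss is
$$h^2(f,g)=\frac12\int\big(\sqrt f-\sqrt g\big)^2 .$$

Given a model $F$, which need not contain $f$, one looks for an estimator satisfying an oracle inequality
$$\mathbb E\,h^2(f,\hat f)\le C\,h^2(f,F)+\upsilon\qquad\text{for all densities }f.\tag{2}$$
Suppose that $F$ is the set of densities in a linear space of dimension $D$. With raw data, (2) holds with $\upsilon$ of order $D/n$, whatever the space. This follows from [Bir06] and Lemma 3 below.

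Under (1), Sart [Sar23] obtained (2) for histograms on $[0,1]$, simultaneously over dyadic partitions. For a partition with $D$ cells and depth $O(\log n)$, his remainder is $D/\sqrt N$ up to logarithms. For these models, privacy thus replaces $n$ by $\sqrt N$ and leaves the approximation term unchanged. We show that this rule does not extend to linear models, and we find what replaces it.

We first keep the form (2) and the constraint (1). Let $F$ consist of the piecewise polynomial densities of degree at most $k\ge2$ on a given partition $m$ into boxes, with $|m|^2\le N$. When $d\ge2$, the smallest possible remainder is
$$\upsilon\asymp\left(|m|^2/N\right)^{3/(d+5)},$$
with constants depending on $d,k$ and no logarithmic factor. Sart's rule holds for piecewise polynomials when $d=1$, but fails by a power of $N$ for quadratic polynomials on the square. This model spans a space of dimension six, and its best remainder is $N^{-3/7}$.

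We then allow $r$ rounds and change the approximation term. Every model contained in a finite-dimensional linear space admits an estimator such that
$$\mathbb E\,h^2(f,\hat f)\le C_{F,r}\left[\big(h^2(f,F)\big)^{1-2^{-r}}+\frac{\log N}{\sqrt N}\right].$$
The exponent cannot be increased. For any larger exponent and any $a>0$, there is a fixed space of polynomials on a cube for which the inequality fails, even with the remainder $N^{-a}$. Hence no fixed number of rounds gives (2) with a remainder $N^{-a}$ in all linear models.

Both obstructions come from the places where the density is small. For a fixed linear space of bounded functions, they disappear if $f$ is bounded from below, or if $h$ is replaced by the $L^1$ distance.

Let us compare these results with the literature. Private rates under smoothness assumptions are studied in [DJW18, BDKS20, Sar23], and the logarithmic cost of adaptation for the $L^2$ and pointwise losses in [CCV25]. Contaminated data are treated in [LBY23], with the $L^2$ and $L^\infty$ losses for densities. Apart from [Sar23], the closest result we know is the non-interactive oracle inequality of [AAS26] for piecewise polynomials. It is univariate and in total variation. Selection among finitely many densities, also in total variation, is studied in [GKK+20, PAA24]. There, interaction improves the dependence on the number of candidates but is not needed for the approximation term.

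Interaction is known to help in other problems [KLN+11, DF19, DF20, BRS23], and [JMR20] separates $r$ from $r+1$ rounds by pointer chasing. Our lower bounds borrow from the masked parities of [KLN+11] the idea of a signal that is only visible once a key has been learnt. The additional point is that the mask can be placed where the density is large, and there it costs very little in Hellinger distance.

We use the following notation. We set $H=\sqrt2\,h$, $h(f,F)=\inf_{p\in F}h(f,p)$ and $\gamma_r=1-2^{-r}$. The $L^1$ distance is $d_1$. Depending on its argument, $|\cdot|$ is a cardinal, a volume or a Euclidean norm. The positive constants $c,C$ may vary between occurrences.

Section 2 presents the mechanisms, the estimators and their risk bounds. Section 3 contains the lower bounds. The proofs are in Section 4.

## 2. Privacy mechanisms and estimation procedures

The procedures below are built for a given model. They serve to show that our lower bounds are sharp, and we make no claim about their computational cost.

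### 2.1. Privacy mechanisms

An *$r$-round mechanism* starts from a public seed $Z_0$, independent of the data. In round $j$, the individuals release conditionally independent messages $Y_{ij}\sim Q_{ij}(\cdot\mid X_i,Z_{j-1})$, and $Z_j=(Z_{j-1},Y_{1j},\dots,Y_{nj})$.

We suppose that $Q_{ij}(\cdot\mid x,z)$ has a jointly measurable density $q_{ij}(\cdot\mid x,z)$ with respect to $Q_{ij}(\cdot\mid0,z)$, equal to $1$ when $x=0$. The privacy constraint is that, whatever the messages,
$$L_{ij}(x)=\prod_{l\le j}q_{il}(Y_{il}\mid x,Z_{l-1})\quad\text{satisfies}\quad L_{ij}(x)\le e^\alpha L_{ij}(x')\tag{3}$$
for all $i,j,x,x'$. An estimator is a non-negative integrable function built from $Z_r$. The case $r=1$ is (1) with a public seed. Our lower bounds allow each individual to answer in every round, whereas our estimators question each individual at most once.

We use a Gaussian version of the mechanism of [DJW18] for Euclidean balls. Let $\Phi$ be a measurable map from $[0,1]^d$ to the unit ball of a space of square summable sequences. Add one coordinate to get a unit vector $\bar\Phi$. Individual $i$ draws a sequence $G_i$ of independent standard Gaussian variables and releases $(G_i,V_i)$. Here $V_i$ is the sign of $\langle G_i,\bar\Phi(X_i)\rangle$, reversed with probability $1/(1+e^\alpha)$. This satisfies (1).

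For a square summable sequence $a$, the statistic
$$\hat P(a)=\frac{\sqrt{\pi/2}}{n\tanh(\alpha/2)}\sum_{i=1}^nV_i\langle G_i,a\rangle$$
has mean $\int\langle a,\Phi\rangle f$. Its summands are sub-Gaussian since $|V_i|=1$. Thus, for a universal $c$ and all $t>0$,
$$\mathbb P\left(\Big|\hat P(a)-\int\langle a,\Phi\rangle f\Big|\ge t\right)\le2\exp\left(-cNt^2/|a|^2\right).\tag{4}$$

### 2.2. Piecewise polynomials without interaction

Let $m$ be a finite partition of $[0,1]^d$ into boxes, that is, products of intervals of positive lengths. Let $F_{m,k}$ be the set of densities that are polynomials of degree at most $k$ on each box. We set $\Lambda=1$ if $d\ge2$, $\Lambda=\log N$ if $d=1$, and
$$w=\left(\Lambda^2|m|^2/N\right)^{1/(d+5)},\qquad\eta^2=w^3/|m|.$$
If $w>1$ we take $\hat f=1$. Suppose that $w\le1$.

We parametrise a box $I$ with sides $[s_i,t_i]$ by $x_i=s_i+(t_i-s_i)(1-\cos y_i)/2$. A function $u$ on $I$ then becomes a function $u^\circ$ of $y\in\mathbb R^d$, even and $2\pi$-periodic in each variable.

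For $\nu\in\{0,1,\dots\}^d$, let $j(\nu)$ be the smallest integer $j\ge0$ such that $\max_i\nu_i<2^j$. We define
$$b_j=\tfrac17\min\{(2^jw)^{1/2},(2^jw)^{-1/2}\}\ \text{ if }d\ge2,\qquad b_j=\tfrac1{7\Lambda}\min\{1,(2^jw)^{-1/2}\}\ \text{ if }d=1.$$
As $\sum_{j\ge0}b_j\le1$, we may apply the mechanism of Section 2.1 to
$$\Phi(x)=\Big(\sqrt{2^{-dj(\nu)}b_{j(\nu)}}\;\mathbf 1_I(x)\prod_{i=1}^d\cos(\nu_iy_i)\Big)_{I\in m,\ \nu}.$$

Let $K(t)=1/(\pi\cosh t)$ and $K_w=w^{-1}K(\cdot/w)$. For a polynomial $p$ on $I$, we define $Sp$ by letting $(Sp)^\circ$ be the convolution of $p^\circ$ with $K_w$ in each variable. Put
$$U_I=\Big\{Sp:\ \deg p\le k,\ p\ge0\text{ on }I,\ \int_Ip\le1\Big\}.$$
These functions are extended by $0$ outside $I$. Let $\mathcal N_I$ be a maximal subset of $U_I$ whose points are at mutual $H$-distances larger than $\eta$.

We compare two candidates with the function of [BB18],
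$$\phi_{u,v}=\frac{\sqrt v-\sqrt u}{\sqrt v+\sqrt u}\qquad(0/0=0).$$
For distinct $u,v\in\mathcal N_I$, Lemma 2 shows that $\phi_{u,v}=\langle a_{u,v},\Phi\rangle$ for some $a_{u,v}$. We prefer $v$ to $u$ if
$$\hat P(a_{u,v})>\frac12\int\phi_{u,v}(u+v),$$
and $u$ to $v$ under the reverse inequality. Ties are broken by a fixed rule.

As in [Bir06], let $\Delta(u)$ be the largest value of $H(u,v)$ among the $v$ preferred to $u$, or $0$ if there is none. Let $\hat u_I$ minimise $\Delta$ over $\mathcal N_I$. Finally, we set $\hat u=\sum_I\hat u_I$ and $\hat f=\hat u/\int\hat u$, with $\hat f=1$ if $\hat u=0$.

We show in Section 4.2:

**Theorem 1.** *Let $d,k\ge1$. For every density $f$, this non-interactive estimator satisfies*
$$\mathbb E\,h^2(f,\hat f)\le C\,h^2(f,F_{m,k})+C'\left(\frac{\Lambda^2|m|^2}{N}\right)^{3/(d+5)},$$
*where $C$ is universal and $C'$ depends only on $d,k$.*

When $d=1$, the remainder is $|m|\log N/\sqrt N$, in agreement with Sart's bound for histograms.

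### 2.3. Linear models with several rounds

Let $F$ be a non-empty set of densities in a linear space $W\subset L^1$ of dimension $D$. Let $F'$ be a finite subset of $F$ such that $d_1(p,F')\le1/N$ for all $p\in F$. We set $\rho=D\sqrt{r/N}\log N$. If $\rho>1/2$ we take $\hat f=1$. Suppose that $\rho\le1/2$.

For a density $q$ and $s>0$, define
$$\|u\|_{q,s}=\sup\Big\{\int\phi u:\ |\phi|\le1,\ \|\phi\sqrt q\|_2\le s\Big\}.$$
Lemma 4 provides a map $\Phi_{q,s}$ with values in the unit ball of $\mathbb R^D$ such that
$$\Big|\int\Phi_{q,s}u\Big|\le\|u\|_{q,s}\ \text{ for }u\in L^1,\qquad\|u\|_{q,s}\le\sqrt D\,\Big|\int\Phi_{q,s}u\Big|\ \text{ for }u\in W.\tag{5}$$

Let $\mathcal S=\{2^{2-l}:l=0,\dots,\lceil\log_2N\rceil\}$. We form disjoint groups of $\lfloor n/(r|\mathcal S|)\rfloor$ individuals, indexed by $j\le r$ and $s\in\mathcal S$, and start from any $\hat f_0\in F'$.

In round $j$, group $(j,s)$ applies the mechanism of Section 2.1 to $\Phi_{\hat f_{j-1},s}$. This gives, coordinate by coordinate, an estimate $\hat P_{j,s}$ of $\int\Phi_{\hat f_{j-1},s}f$. For $p\in F'$, let $\Gamma_j(p)$ be the smallest $t\ge0$ such that
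$$\Big|\hat P_{l,s}-\int\Phi_{\hat f_{l-1},s}\,p\Big|\le t\big(2s+2H(p,\hat f_{l-1})+t\big)+\frac{\kappa\rho}{\sqrt D}\qquad\text{for all }l\le j,\ s\in\mathcal S.$$
We let $\hat f_j$ minimise $\Gamma_j$ over $F'$, and set $\hat f=\hat f_r$.

We show in Section 4.3:

**Theorem 2.** *There are universal constants $\kappa,C$ such that, for all $r\ge1$ and every density $f$,*
$$\mathbb E\,h^2(f,\hat f)\le C\left[\big(D\,h^2(f,F)\big)^{1-2^{-r}}+\frac{D\sqrt r\,\log N}{\sqrt N}\right].$$

### 2.4. The $L^1$ loss and the lower bound condition

In [Sar23], a lower bound on $f$ improves the remainder. Here it also removes the need for interaction. The following elementary result is proved in Section 4.4.

**Proposition 3.** *Let $F,W$ be as above, with $W$ made of bounded functions. There is a non-interactive estimator such that, for every density $f$,*
$$\mathbb E\,d_1(f,\hat f)\le C_W\big[d_1(f,F)+N^{-1/2}\big].$$
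*If $f\ge\varepsilon>0$, it also satisfies $\mathbb E\,h^2(f,\hat f)\le C_W\,\varepsilon^{-1}\big[h^2(f,F)+N^{-1}\big]$. The constant $C_W$ depends only on $W$.*

## 3. Lower bounds

### 3.1. The remainder without interaction

We show in Section 4.6:

**Theorem 4.** *Let $d\ge1$, $k\ge2$, $A\ge1$ and $|m|^2\le N$. For every one-round mechanism and every estimator $\hat f$, there is a density $f$ such that*
$$\mathbb E\,h^2(f,\hat f)\ge A\,h^2(f,F_{m,k})+\frac{c}{A^3}\left(\frac{|m|^2}{N}\right)^{3/(d+5)},$$
*where $c>0$ depends only on $d$.*

Theorem 1 is therefore sharp up to constants when $d,k\ge2$. As $A$ may depend on $N$, a logarithmic factor in front of the approximation term would not change the exponent.

This exponent is not the minimax rate over the model. When $f\in F_{m,k}$, Theorem 2 with $r=1$ gives a risk of order at most $|m|\log N/\sqrt N$. Nor is it forced by privacy alone. When $|m|=1$, Theorem 2 with $r=\lceil\log_2\log N\rceil$ gives (2) with a remainder of order $N^{-1/2}\log^2N$ and constants depending on $d,k$, by (15) below.

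### 3.2. The exponent of the approximation term

We now allow both $r$ rounds and a much larger remainder. The next two theorems and their corollary are proved in Section 4.7.

**Theorem 5.** *Let $r\ge1$, $\gamma>1-2^{-r}$ and $a>0$. There are $d,k,N_0$ and $c>0$, depending only on $r,\gamma,a$, with the following property. Let $F$ be the set of polynomial densities of degree at most $k$ on $[0,1]^d$, and let $N\ge N_0$. For every $r$-round mechanism and every estimator $\hat f$, there is a density $f$ such that*
$$\mathbb E\,h^2(f,\hat f)\ge N^{c}\left[\big(h^2(f,F)\big)^\gamma+N^{-a}\right].$$

The model does not depend on $N$. No constant attached to the model can thus compensate for the factor $N^c$.

### 3.3. The number of rounds

If the dimension may grow slowly with $N$, a single model on $[0,1]$ exhibits all these exponents. Let $\ell=4\lceil\log_2N\rceil$. Let $F_N$ be the set of densities on $[0,1]$ that are polynomials of degree at most two in the first $\ell^2$ binary digits of $x$. Its elements are dyadic histograms, and they span a space of dimension at most $\ell^4$.

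**Theorem 6.** *Let $N$ be larger than a universal constant. Let $r\le\ell$ and $b>0$ satisfy $b^{2^{-r}}\le\ell^{-3}$. For every $r$-round mechanism and every estimator $\hat f$,*
$$\sup_{f:\ h^2(f,F_N)\le b}\mathbb E\,h^2(f,\hat f)\ge\frac{b^{1-2^{-r}}}{3072\,\ell^5}.$$

When $b\ge N^{-1/2}$, Theorem 2 matches this bound up to a universal power of $\log N$. We can then count the rounds up to an additive constant.

**Corollary 7.** *Fix $A\ge6$ and $a\in(0,1/2]$. Let $r^\star$ be the smallest number of rounds for which some estimator satisfies*
$$\mathbb E\,h^2(f,\hat f)\le(\log N)^A\big[h^2(f,F_N)+N^{-a}\big]\qquad\text{for all densities }f.$$
*Then $r^\star=\log_2\log N-\log_2\log\log N+O(1)$ as $N\to\infty$.*

## 4. Proofs

### 4.1. Elementary inequalities

Let $u,v,g$ be non-negative and integrable. The definition of $\phi_{u,v}$ gives
$$\int\phi_{u,v}(v-u)=H^2(u,v),\qquad\|\phi_{u,v}\sqrt u\|_2\le H(u,v).\tag{6}$$
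Write $g-u=2\sqrt u(\sqrt g-\sqrt u)+(\sqrt g-\sqrt u)^2$. If $|\phi|\le1$, the Cauchy–Schwarz inequality yields
$$\Big|\int\phi(g-u)\Big|\le H(g,u)\big(2\|\phi\sqrt u\|_2+H(g,u)\big).\tag{7}$$
If $f$ is a density and $\int u>0$, then $H(u,u/\int u)=|\|\sqrt u\|_2-1|\le H(f,u)$. Therefore
$$H\big(f,u/\textstyle\int u\big)\le2H(f,u).\tag{8}$$
We also use $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/u\}$.

### 4.2. Proof of Theorem 1

In this section, $c,C$ depend only on $d,k$.

**Lemma 1.** *If $p$ is a polynomial of degree at most $k$, non-negative on $I$, then $H^2(p\mathbf 1_I,Sp)\le Cw^3\int_Ip$.*

*Proof.* Let $T\not\equiv0$ be a non-negative trigonometric polynomial of degree at most $k$ in one variable, and let $T_w=T*K_w$. As $K$ is an even density,
$$|T_w(y)-T(y)|\le\frac{w^2}2\int u^2K(u)\sup_{|t|\le w|u|}|T''(y+t)|\,du.\tag{9}$$
By Bernstein's inequality, this is at most $Cw^2\|T\|_\infty$.

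By the Fejér–Riesz theorem, $T(y)$ is a constant times a product of at most $k$ factors $|e^{iy}-z_l|^2$, with $z_l\in\mathbb C$. Let $\delta=\delta(y)=\min\{1,\min_l|e^{iy}-z_l|\}$. When $\delta>0$, the function $t\mapsto T(y+t)/T(y)$ is the product of the functions $(e^{i(y+t)}-z_l)/(e^{iy}-z_l)$ and of their conjugates. Each is bounded by $1+|t|/\delta$, and its first two derivatives are bounded by $1/\delta$. Hence
$$|T''(y+t)|\le4k^2\delta^{-2}(1+|t|/\delta)^{2k}\,T(y).$$
When $\delta\ge w$, (9) then gives $|T_w(y)-T(y)|\le C(w/\delta)^2T(y)$. Combining the two bounds,
$$\big(\sqrt{T_w}-\sqrt T\big)^2\le Cw^2\|T\|_\infty\min\{1,w^2/\delta^2\}.$$
The set $\{y\in[0,2\pi]:\delta(y)\le s\}$ has length at most $Cs$ for all $s>0$. The minimum thus has integral at most $Cw$, and
$$\int_0^{2\pi}\big(\sqrt{T_w}-\sqrt T\big)^2\le Cw^3\|T\|_\infty.$$

We apply this to $p^\circ$, one variable after the other. Each convolution preserves non-negativity and increases neither the degrees nor the supremum norm. By the triangle inequality,
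$$\int_{[0,2\pi]^d}\Big(\sqrt{(Sp)^\circ}-\sqrt{p^\circ}\Big)^2\le Cw^3\sup_Ip.$$
The Jacobian of $y\mapsto x$ is at most $|I|$. Moreover, $|I|\sup_Ip\le C\int_Ip$, by equivalence of norms on the unit cube and rescaling. ∎

**Lemma 2.** *For $u,v\in U_I$, we have $\phi_{u,v}=\langle a_{u,v},\Phi\rangle$ with $|a_{u,v}|^2\le C\Lambda^2w^{1-d}$.*

*Proof.* Write $\phi=\phi_{u,v}^\circ$. We claim that, for each $i$ and with norms taken on $[0,2\pi]^d$,
$$\|\partial_i\phi\|_1\le C,\qquad\|\partial_i^j\phi\|_\infty\le Cw^{-j}\quad(j\le2d).\tag{10}$$
If $u$ or $v$ is zero, $\phi$ is constant. Otherwise $u^\circ,v^\circ$ are positive and $\phi=\tanh\big(\frac14\log(v^\circ/u^\circ)\big)$.

On a line parallel to the $i$th axis, $\partial_i\phi$ has the sign of $u^\circ\partial_iv^\circ-v^\circ\partial_iu^\circ$. This trigonometric polynomial changes sign at most $4k$ times per period. As $|\phi|\le1$, the first bound follows.

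Next, $K'=-K\tanh$ implies $|K^{(j)}|\le CK$. Since $u^\circ$ is the convolution of a non-negative function, $|\partial_i^ju^\circ|\le Cw^{-j}u^\circ$. Thus $|\partial_i^j\log u^\circ|\le Cw^{-j}$ for $1\le j\le2d$, and likewise for $v$. The derivatives of $\tanh$ are bounded, so the chain rule gives the second bound.

Expand $\phi=\sum_\nu c_\nu\prod_i\cos(\nu_iy_i)$ and set $E_j=\sum_{j(\nu)=j}c_\nu^2$. Let $e_i$ be the $i$th basis vector. By (10) and integration by parts,
$$\|\phi(\cdot+2^{-j}e_i)-\phi\|_2^2\le2^{1-j}\|\partial_i\phi\|_1\le C2^{-j},$$
$$\|\partial_i^d\phi\|_2^2\le\|\partial_i\phi\|_1\|\partial_i^{2d-1}\phi\|_\infty\le Cw^{1-2d}.$$
If $j(\nu)=j\ge1$, some $\nu_i$ lies in $[2^{j-1},2^j)$. Parseval's identity, together with $E_0\le1$, therefore gives
$$E_j\le C2^{-j}\min\{1,z_j^{1-2d}\},\qquad z_j=2^jw.$$
The coefficients of $\phi_{u,v}$ on the coordinates of $\Phi$ satisfy $|a_{u,v}|^2=\sum_j2^{dj}E_j/b_j$. When $d\ge2$, this is at most
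$$Cw^{1-d}\sum_j\min\{z_j^{d-3/2},z_j^{1/2-d}\}\le Cw^{1-d}.$$
When $d=1$, it is at most $C\Lambda\sum_j\min\{1,z_j^{-1/2}\}\le C\Lambda^2$. ∎

**Lemma 3.** *Let $U$ be a compact convex set of non-negative functions in a $D$-dimensional subspace of $L^1$. For $u_0\in U$ and $R>0$, the ball $B=\{u\in U:H(u,u_0)\le R\}$ contains at most $(1+16R^2/\eta^2)^D$ points at mutual distances larger than $\eta$.*

*Proof.* As $H^2$ is convex in each argument, $B$ is convex. Let $t=\eta^2/(16R^2)$. For $u\in B$, the set $u+tB$ lies in $(1+t)B$.

Suppose that $u+tq=u'+tq'$ with $u,u',q,q'\in B$. Then $z=(u+tq)/(1+t)$ satisfies $H^2(u,z)\le tH^2(u,q)\le\eta^2/4$. The same holds for $u'$, so $H(u,u')\le\eta$. The sets $u+tB$ attached to separated points are thus disjoint. We conclude by comparing volumes in the affine hull of $(1+t)B$. ∎

*Proof of Theorem 1.* Fix $I\in m$ and put $g=f\mathbf 1_I$. Let $u$ be a point of $\mathcal N_I$ closest to $g$, and let $t=H(g,u)$.

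If $v\in\mathcal N_I$ satisfies $H(u,v)\ge10t$, then (6) and (7) give $|\int\phi_{u,v}(g-u)|\le H^2(u,v)/4$. The threshold of the test equals $\int\phi_{u,v}u+H^2(u,v)/2$. So $v$ can only be preferred to $u$ if
$$\hat P(a_{u,v})-\int\phi_{u,v}f\ge H^2(u,v)/4.$$
We have $Nw^{d-1}/\Lambda^2=\eta^{-4}$. By (4) and Lemma 2, this event has probability at most $2\exp(-cH^4(u,v)/\eta^4)$.

We group the points $v$ according to the integer $j\ge1$ such that $j\eta<H(u,v)\le(j+1)\eta$. Lemma 3 gives
$$\mathbb E\,\Delta^2(u)\le100t^2+2\eta^2\sum_{j\ge1}(j+1)^2\big(1+16(j+1)^2\big)^{(k+1)^d}e^{-cj^4}\le100t^2+C\eta^2.$$
If $\hat u_I\ne u$, one of them is preferred to the other. Hence $H(u,\hat u_I)\le\max\{\Delta(u),\Delta(\hat u_I)\}=\Delta(u)$, and
$$\mathbb E\,H^2(g,\hat u_I)\le202t^2+C\eta^2.$$
For any $p\in F_{m,k}$, Lemma 1 and the maximality of $\mathcal N_I$ yield
$$t^2\le3H^2(g,p\mathbf 1_I)+Cw^3\int_Ip+3\eta^2.$$
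Summing over $I$ gives $\mathbb E\,H^2(f,\hat u)\le606H^2(f,p)+Cw^3$. We conclude by (8), noting that $H(f,1)\le2H(f,0)$ covers the case $\hat u=0$. ∎

### 4.3. Proof of Theorem 2

**Lemma 4.** *There is a map $\Phi_{q,s}$ with values in the unit ball of $\mathbb R^D$ satisfying (5).*

*Proof.* We use the theorem of Kiefer and Wolfowitz [KW60] in the following form. If $\mathcal A\subset\mathbb R^D$ is compact and spans $\mathbb R^D$, there are finitely many $a_i\in\mathcal A$ and weights $\lambda_i\ge0$ of sum one such that
$$\langle a,t\rangle^2\le D\sum_i\lambda_i\langle a_i,t\rangle^2\qquad\text{for all }a\in\mathcal A,\ t\in\mathbb R^D.$$
The set $\mathcal T=\{\phi:|\phi|\le1,\ \|\phi\sqrt q\|_2\le s\}$ is weak-$*$ compact in $L^\infty$ and contains a ball around $0$. The forms $u\mapsto\int\phi u$, $\phi\in\mathcal T$, thus make up a compact spanning subset of the dual of $W$.

We obtain functions $\phi_i\in\mathcal T$ such that $\Phi=(\sqrt{\lambda_i}\phi_i)_i$ satisfies $|\Phi|\le1$ and (5). These properties are preserved when we project $\Phi$ orthogonally onto the $D$-dimensional space $\{\int\Phi u:u\in W\}$. ∎

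*Proof of Theorem 2.* The result is trivial if $\rho>1/2$. Otherwise $D,r\le N$ and $n\ge4r\log N\ge r|\mathcal S|$. Each group then has at least $n/(8r\log N)$ members.

We apply (4) to each coordinate of each group, conditionally on the previous rounds, and take a union bound. For a large enough universal $\kappa$, with probability at least $1-1/N$,
$$\Big|\hat P_{j,s}-\int\Phi_{\hat f_{j-1},s}f\Big|\le\frac{\kappa\rho}{\sqrt D}\qquad\text{for all }j,s.$$
We work on this event. Its complement contributes at most $1/N$ to the risk.

Let $p^\star$ be a point of $F'$ closest to $f$. Put $t=H(f,p^\star)$ and $x=\sqrt D\,t$. We shall prove that
$$H(f,\hat f_r)\le C\big(x^{\gamma_r}+\sqrt\rho\big).\tag{11}$$
This suffices, since $x^2\le4Dh^2(f,F)+2D/N$ and $(D/N)^{\gamma_r}\le\sqrt{D/N}\le\rho$. As $H\le\sqrt2$ on densities, we may suppose that $x\le1$.

By (7), $\|f-p^\star\|_{q,s}\le t(2s+2H(p^\star,q)+t)$. Hence $\Gamma_j(p^\star)\le t$, by (5). Define $B_0=F'$ and $B_j=\{p\in F':\Gamma_j(p)\le t\}$. These sets decrease, and $B_j$ contains $p^\star$ and $\hat f_j$. Let $\Delta_j$ be its $H$-diameter.

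Suppose that $\Delta_{j-1}\ge2/N$. Choose $s\in\mathcal S\cap[2\Delta_{j-1},4\Delta_{j-1}]$ and put $q=\hat f_{j-1}$. For $p,p'\in B_j$, (6) gives
$$\|\phi_{p,p'}\sqrt q\|_2\le H(p,p')+H(p,q)\le s.$$
We deduce from (6), (5) and the definition of $B_j$ that
$$H^2(p,p')\le\|p'-p\|_{q,s}\le2\sqrt D\,t\,(10\Delta_{j-1}+t)+2\kappa\rho.$$
If instead $\Delta_{j-1}<2/N$, then $\Delta_j^2\le4\rho$. In both cases,
$$\Delta_j\le\sqrt{20x\Delta_{j-1}}+y,\qquad y=\sqrt{2x^2+(2\kappa+4)\rho}.$$
We have $x\le y$, $\gamma_j=(1+\gamma_{j-1})/2$ and $\sqrt{500}+1\le25$. Starting from $\Delta_0\le\sqrt2$, induction gives $\Delta_j\le25(x^{\gamma_j}+y)$. Now (11) follows from $H(f,\hat f_r)\le t+\Delta_r$. ∎

### 4.4. Proof of Proposition 3

Let the coordinates of $\Phi$ be an orthonormal basis of $W$ in $L^2$, multiplied by a common constant so that $|\Phi|\le1$. Let $\hat P$ be the estimate of $\int\Phi f$ from Section 2.1, and let $\hat f$ minimise $|\hat P-\int\Phi p|$ over $p\in F'$.

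For $p\in F'$, we have $\|\hat f-p\|_2\le C_W|\hat P-\int\Phi p|$. Hence, by (4),
$$\mathbb E\|\hat f-p\|_2^2\le C_W\big[d_1^2(f,p)+1/N\big].$$
This gives the first assertion.

If $f\ge\varepsilon$, the set $\{p<\varepsilon/4\}$ has volume at most $4H^2(f,p)/\varepsilon$. As the densities of $W$ are uniformly bounded,
$$H^2(p,\hat f)\le4\varepsilon^{-1}\|\hat f-p\|_2^2+C_W\,\varepsilon^{-1}H^2(f,p).$$
It remains to use $d_1(f,p)\le2H(f,p)$ and to choose $p$ closest to $f$. ∎

### 4.5. Tools for the lower bounds

We denote the Kullback–Leibler divergence by $\mathrm{KL}$ and the total variation distance by $\mathrm{TV}$. Let $P_0,P_1$ be the laws of $Z_r$ under two densities $f_0,f_1$. The triangle inequality gives Le Cam's bound
$$\tfrac12\big[\mathbb E_0h^2(f_0,\hat f)+\mathbb E_1h^2(f_1,\hat f)\big]\ge\tfrac14h^2(f_0,f_1)\big(1-\mathrm{TV}(P_0,P_1)\big).\tag{12}$$
It also holds when the integral defining $h^2$ is restricted to a box.

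Given $Z_{j-1}=z$, the $X_i$ are independent with densities proportional to $L_{i,j-1}f$, where $L_{i,0}=1$. The messages of round $j$ are thus conditionally independent. The conditional law $Q_{ij}^f(\cdot\mid z)$ of $Y_{ij}$ has density
$$\int L_{ij}f\Big/\int L_{i,j-1}f$$
with respect to $Q_{ij}(\cdot\mid0,z)$. The next lemma is a variant of the information bounds of [DJW18].

**Lemma 5.** *For all $i,j,z$, there is a random function $\varphi$ with $|\varphi|\le1$ such that, for all densities $f,f'$,*
$$\mathrm{KL}\big(Q_{ij}^{f'}(\cdot\mid z),Q_{ij}^{f}(\cdot\mid z)\big)\le C\alpha^2\,\mathbb E_\varphi\Big(\int\varphi(f-f')\Big)^2.$$
*The constant $C$ is universal.*

*Proof.* By (3) and $L_{ij}(0)=1$, the functions $L_{ij}$ and $L_{i,j-1}$ take values in $[e^{-\alpha},e^\alpha]$. The two conditional densities are therefore at least $e^{-2}$, and they differ by at most
$$e\Big|\int(L_{ij}-1)(f-f')\Big|+e^3\Big|\int(L_{i,j-1}-1)(f-f')\Big|.$$
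We bound $\mathrm{KL}$ by the $\chi^2$ divergence. We then draw $Y_{ij}$ from $Q_{ij}(\cdot\mid0,z)$, and let $\varphi$ be $(L_{ij}-1)/(2\alpha)$ or $(L_{i,j-1}-1)/(2\alpha)$ with probability $1/2$ each. ∎

Let $M\ge1\ge\tau>0$ and $\lambda>0$. An *$(M,\tau,\lambda)$-mask* on a probability space $(\Omega,\mu)$ is a pair of functions $g_\theta,\psi_\theta$, depending measurably on a random key $\theta$, with the following properties:

1. $0\le g_\theta\le M$, $\int g_\theta\,d\mu=1$, $|\psi_\theta|\le1$ and $\int\psi_\theta\,d\mu=0$;
2. $\psi_\theta=1$ on $\{g_\theta<\tau\}$;
3. $\mathbb E_\theta(\int\varphi\psi_\theta\,d\mu)^2\le\lambda$ for every fixed $\varphi$ with $|\varphi|\le1$.

By property 2, adding a small multiple of $\psi_\theta$ to $g_\theta$ is close, in Hellinger distance, to adding a constant. By property 3, a mechanism that does not know $\theta$ hardly detects it.

We now build a polynomial mask on $[0,1]^\ell$, for an arbitrary integer $\ell\ge1$. Let $\theta$ be uniform on $[0,1/(4\ell)]^{\ell-1}\times[1/4,1/2]$, and set
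$$z_\theta(x)=x_\ell-\theta_\ell-\sum_{i<\ell}\theta_ix_i.$$
Define $\Psi_0=\mathbf 1_{[-1,1)}$ and $\Psi_j=\Psi_{j-1}-\Psi_{j-1}(\cdot-2^j)$. For an even $k\ge2$ and $0<w\le2^{-\ell-3}$, we put
$$g_\theta=z_\theta^k\Big/\int z_\theta^k,\qquad\psi_\theta=\Psi_\ell(z_\theta/w).$$

**Lemma 6.** *This is an $(M,w^k,C_\ell w^{\ell+1})$-mask for the Lebesgue measure, where $M=(k+1)4^{k+1}/2$ and $C_\ell$ depends only on $\ell$. Moreover, $g_\theta\ge z_\theta^k$, $\psi_\theta=1$ on $\{|z_\theta|<w\}$, and $\mu(g_\theta\le s)\ge2(s/M)^{1/k}$ for $s\in(0,1]$.*

*Proof.* When $x_\ell$ runs over $[0,1]$, $z_\theta$ runs over an interval containing $[-1/4,1/4]$ and contained in $[-1,1]$. Hence $z_\theta^k\le g_\theta\le Mz_\theta^k$.

The function $\Psi_\ell$ takes values in $\{0,\pm1\}$, equals $1$ on $[-1,1)$, vanishes outside $[-1,2^{\ell+1}]$ and has integral zero. This proves everything except property 3.

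That property is the classical smoothing estimate for the Radon transform [Nat86], whose proof we recall. The recursion gives $|\hat\Psi_\ell(\xi)|\le C_\ell\min\{1,|\xi|^\ell\}$ for the Fourier transform. In particular, $|\hat\Psi_\ell(\xi)|^2\le C_\ell|\xi|^{\ell-1}$.

Extend $\varphi$ by zero, and define $J(\theta)=\int\varphi\psi_\theta$ for all $\theta=(\theta',\theta_\ell)\in\mathbb R^\ell$. The Fourier transform of $J$ in $\theta_\ell$ is $w\hat\Psi_\ell(-w\xi)\hat\varphi(-\xi\theta',\xi)$. Plancherel's identity and the change of variable $\zeta=-\xi\theta'$ give
$$\int_{\mathbb R^\ell}J^2=\frac1{2\pi}\iint\frac{w^2|\hat\Psi_\ell(w\xi)|^2}{|\xi|^{\ell-1}}\,|\hat\varphi(\zeta,\xi)|^2\,d\zeta\,d\xi\le C_\ell w^{\ell+1}\|\varphi\|_2^2.$$
We conclude since the density of $\theta$ is bounded by a constant depending only on $\ell$. ∎

### 4.6. Proof of Theorem 4

We use Lemma 6 with $\ell=d$, degree $2$, and $w=c_0(|m|^2/N)^{1/(d+5)}$, where $c_0\le2^{-d-3}$ is chosen below. Let $\delta\in(0,1)$ and $\varepsilon=\delta w^2$.

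For $I\in m$, let $\chi_I$ be an affine rescaling of $I$ to the unit cube. For $\sigma\in\{0,1\}^m$, define
$$f_{\theta,\sigma}=\sum_{I\in m}\frac{\mathbf 1_I}{|m||I|}\,(g_\theta+\sigma_I\varepsilon\psi_\theta)\circ\chi_I.$$
This is a density by properties 1 and 2.

*Approximation term.* Let $p$ be obtained by replacing $\psi_\theta$ with $1$. It is non-negative and piecewise quadratic, and
$$H^2(f_{\theta,\sigma},p)\le4\varepsilon^2\int_{|z_\theta|\ge w}z_\theta^{-2}\le8\varepsilon^2/w.$$
By (8), $h^2(f_{\theta,\sigma},F_{m,k})\le16\delta^2w^3$.

*Separation.* Let $\sigma,\sigma'$ differ only at $I$. On $\{g_\theta\le\varepsilon\}$, we have $\psi_\theta=1$ and $(\sqrt{g_\theta+\varepsilon}-\sqrt{g_\theta})^2\ge\varepsilon/6$. Since $M=96$,
$$h^2(f_{\theta,\sigma},f_{\theta,\sigma'})\ge\frac{\varepsilon}{6|m|}\sqrt{\frac{\varepsilon}{96}}\ge\frac{\delta^{3/2}w^3}{60|m|}.$$

*Information.* Let $P_{\theta,\sigma}$ be the law of $Z_1$. The law of the seed does not depend on $\theta$. Lemma 5 and property 3 therefore give
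$$\mathbb E_\theta\,\mathrm{KL}(P_{\theta,\sigma},P_{\theta,\sigma'})\le C_dN\varepsilon^2w^{d+1}/|m|^2\le C_d\,c_0^{d+5}.$$
For $c_0$ small enough, depending only on $d$, Pinsker's inequality yields $\mathbb E_\theta\mathrm{TV}(P_{\theta,\sigma},P_{\theta,\sigma'})\le1/2$.

We now apply (12) on each box, average over $\theta$ and a uniform $\sigma$, and sum over the boxes. Some $f=f_{\theta,\sigma}$ satisfies
$$\mathbb E\,h^2(f,\hat f)\ge\delta^{3/2}w^3/480.$$
For $\sqrt\delta=1/(15360A)$, the term $16A\delta^2w^3$ is half of this bound. The theorem follows. ∎

### 4.7. Proofs of Theorems 5 and 6 and of Corollary 7

We nest $r$ masks, so that each key is needed to see the next one.

**Lemma 7.** *There is a universal $c_\star>0$ with the following property. Consider an $(M,\tau,\lambda)$-mask with $rN\lambda\le c_\star$. Let $\chi_1,\dots,\chi_r:[0,1]^d\to\Omega$ be independent with law $\mu$ under the Lebesgue measure. Suppose that $F$ contains every density of the form $c_0+\sum_jc_jg_{\theta_j}\circ\chi_j$, whatever the keys $\theta_1,\dots,\theta_r$.*

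*Let $\varepsilon_0=1$ and $0<\varepsilon_j\le\tau\varepsilon_{j-1}/(2M)$ for $1\le j\le r$. Suppose that, for all $\theta$,*
$$\mu(g_\theta\le\varepsilon_r/2)\ge\omega_-,\qquad\mu(g_\theta<\tau)\le\omega_+.$$
*Then, for every $r$-round mechanism and every estimator, there is a density $f$ such that*
$$h^2(f,F)\le\frac{32M^2}\tau\sum_{j=1}^r\omega_+^{j-1}\frac{\varepsilon_j^2}{\varepsilon_{j-1}},\qquad\mathbb E\,h^2(f,\hat f)\ge\frac{\varepsilon_r\,\omega_-^r}{96}.\tag{13}$$

*Proof.* Let $\theta=(\theta_1,\dots,\theta_r)$ now denote $r$ independent keys. Write $g_j=g_{\theta_j}\circ\chi_j$ and $\psi_j=\psi_{\theta_j}\circ\chi_j$, and let $g_{r+1}$ be a constant $\sigma\in\{0,1\}$. We define
$$f_{\theta,\sigma}=\sum_{j=1}^{r+1}\varepsilon_{j-1}\,\psi_1\cdots\psi_{j-1}\,g_j,\qquad p=\sum_{j=1}^{r+1}\varepsilon_{j-1}\,g_j.$$
Let $f^{(j)}$ be the sum of the first $j$ terms of $f_{\theta,\sigma}$. For $1\le j\le r$,
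$$\sum_{l>j}\varepsilon_{l-1}g_l\le2M\varepsilon_j\le\tau\varepsilon_{j-1}.\tag{14}$$

*The $f^{(j)}$ are densities.* All terms but the first have integral zero, by independence and $\int\psi_1=0$. At a given point, let $J$ be the first index $j\le r$ such that $g_j\ge\tau$.

If there is no such index, all the $\psi_j$ equal $1$, every term is non-negative, and $f_{\theta,\sigma}=p$. Otherwise $\psi_1=\dots=\psi_{J-1}=1$. The first $J$ terms are then non-negative, and the $J$th is at least $\tau\varepsilon_{J-1}$. By (14), it dominates the sum of the absolute values of the later terms. All partial sums, including $f_{\theta,\sigma}$, are thus non-negative.

*Approximation term.* Where $J$ exists, $|f_{\theta,\sigma}-p|\le4M\varepsilon_J$ and $p\ge\tau\varepsilon_{J-1}$. Therefore
$$\big(\sqrt{f_{\theta,\sigma}}-\sqrt p\big)^2\le\frac{16M^2\varepsilon_J^2}{\tau\varepsilon_{J-1}}.$$
The set $\{J=j\}$ has volume at most $\omega_+^{j-1}$, and $p/\int p\in F$. By (8), every $f_{\theta,\sigma}$ satisfies the first inequality in (13).

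*Separation.* On the set where $g_j\le\varepsilon_r/2$ for all $j\le r$, all the $\psi_j$ equal $1$. There, $f_{\theta,0}\le\varepsilon_r$ and $f_{\theta,1}=f_{\theta,0}+\varepsilon_r$. Hence
$$h^2(f_{\theta,0},f_{\theta,1})\ge\varepsilon_r\,\omega_-^r/12.$$

*Information.* Let $P_{\theta,\sigma}$ be the law of $Z_r$ under $f_{\theta,\sigma}$. We define an auxiliary law $\tilde P_\theta$ with the same seed, in which the messages of round $j$ are drawn independently from $Q_{ij}^{f^{(j)}}(\cdot\mid Z_{j-1})$. It does not depend on $\sigma$. Since $f^{(l)}$ only involves $\theta_1,\dots,\theta_l$, the law of $Z_{j-1}$ under $\tilde P_\theta$ does not depend on $\theta_j$.

By the chain rule and Lemma 5,
$$\mathrm{KL}(\tilde P_\theta,P_{\theta,\sigma})\le C\alpha^2\sum_{j=1}^r\sum_{i=1}^n\mathbb E\Big(\int\varphi_{ij}\,(f_{\theta,\sigma}-f^{(j)})\Big)^2,$$
where the $\varphi_{ij}$ are random functions bounded by $1$, and the law of $\varphi_{ij}$ does not depend on $\theta_j$.

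We may write $f_{\theta,\sigma}-f^{(j)}=\psi_jR_j$, where $R_j$ does not depend on $\theta_j$ either, and $|R_j|\le1$ by (14). We integrate first in $\theta_j$, and apply property 3 to the conditional expectation of $\varphi_{ij}R_j$ given $\chi_j$ under the Lebesgue measure. This gives
$$\mathbb E_\theta\,\mathrm{KL}(\tilde P_\theta,P_{\theta,\sigma})\le CrN\lambda\le Cc_\star.$$
For $c_\star$ small enough, Pinsker's inequality yields $\mathbb E_\theta\mathrm{TV}(\tilde P_\theta,P_{\theta,\sigma})\le1/4$ for both values of $\sigma$. Some $\theta$ thus satisfies $\mathrm{TV}(P_{\theta,0},P_{\theta,1})\le1/2$, and (12) ends the proof. ∎

In both applications, we use $\gamma_j-\gamma_{j-1}=2^{-j}$ and $2\gamma_j-\gamma_{j-1}=1$.

*Proof of Theorem 5.* Since $h\le1$ on densities, we may suppose that $\gamma\le1$. Choose $\zeta>0$ such that $\gamma_r+2\zeta<\gamma(1-\zeta)$. In particular, $\zeta<2^{-r}$.

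Take an even $k\ge r/\zeta$, an integer $\ell\ge k/(a\zeta)$, and $d=r\ell$. Let $\chi_j$ be the projection onto the $j$th block of $\ell$ coordinates. We use the mask of Lemma 6 with
$$\beta=N^{-a},\qquad w=\beta^{\zeta/k},\qquad\varepsilon_j=\beta^{\gamma_j}.$$
Then $\tau=\beta^\zeta$, $\varepsilon_j/\varepsilon_{j-1}\le\beta^{2^{-r}}$ and $N\lambda\le C_\ell w$. For $N$ large enough, Lemma 7 therefore applies with $\omega_+=1$ and $\omega_-=c\beta^{1/k}$. It provides a density $f$ such that
$$\big(h^2(f,F)\big)^\gamma+N^{-a}\le C\beta^{\gamma(1-\zeta)},\qquad\mathbb E\,h^2(f,\hat f)\ge c\beta^{\gamma_r+\zeta},$$
where $c,C$ depend only on $r,\gamma,a$. For $N$ large enough, the ratio of the second bound to the first exceeds $\beta^{-\zeta}=N^{a\zeta}$. ∎

*Proof of Theorem 6.* Here $\ell=4\lceil\log_2N\rceil$. Let $\mu$ be uniform on $\Omega=\{-1,1\}^\ell$, and let $\chi_j(x)$ be the $j$th block of $\ell$ binary digits of $x$, written as signs. The key $\theta$ is a uniform subset of $\{1,\dots,\ell\}$ of size $\ell/2$, and
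$$g_\theta(s)=\frac2\ell\Big(\sum_{i\in\theta}s_i\Big)^2,\qquad\psi_\theta(s)=(-1)^{\ell/4}\prod_{i\in\theta}s_i.$$
If $g_\theta(s)<1/\ell$, then $g_\theta(s)=0$. Exactly $\ell/4$ of the signs indexed by $\theta$ are then negative, so $\psi_\theta(s)=1$.

The $\psi_\theta$ are orthonormal. By Bessel's inequality, we thus have an $(\ell,1/\ell,\lambda)$-mask with
$$\lambda=\binom\ell{\ell/2}^{-1}\le2^{-\ell/2}\le N^{-2}.$$
Moreover, $\omega=\mu(g_\theta=0)=\binom{\ell/2}{\ell/4}2^{-\ell/2}\ge\ell^{-1/2}$.

Set $\beta=b/(32\ell^5)$ and $\varepsilon_j=\omega^{-j}\beta^{\gamma_j}$. Then $\varepsilon_j/\varepsilon_{j-1}\le\ell^{-5/2}\le1/(2\ell^2)$, and $rN\lambda\le\ell/N\le c_\star$ for $N$ large enough. Lemma 7 applies with $\omega_-=\omega_+=\omega$.

Each term of the sum in (13) equals $\beta/\omega^2\le\ell\beta$. Hence
$$h^2(f,F_N)\le32r\ell^4\beta\le b,\qquad\mathbb E\,h^2(f,\hat f)\ge\frac{\beta^{\gamma_r}}{96}\ge\frac{b^{\gamma_r}}{3072\,\ell^5}.\qquad∎$$

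*Proof of Corollary 7.* By separating the cases $x\ge1/N$ and $x<1/N$, we have
$$x^{\gamma_r}\le N^{2^{-r}}x+N^{-1/2}\qquad\text{for all }x\ge0,\ r\ge1.\tag{15}$$
For $r=\lceil\log_2(\log N/\log\log N)\rceil$, the factor $N^{2^{-r}}$ is at most $\log N$. Theorem 2 with $D\le\ell^4$ then bounds the risk by
$$C\sqrt r\,(\log N)^5\big[h^2(f,F_N)+N^{-1/2}\big].$$
Thus $r^\star\le r$ for $N$ large enough.

Conversely, suppose that $2^r\le a\log N/((A+6)\log\ell)$, and put $b=N^{-a}$. Then $r\le\ell$ and $b^{2^{-r}}\le\ell^{-A-6}$. By Theorem 6, the maximal risk over $\{f:h^2(f,F_N)\le b\}$ is at least $\ell^{A+1}b/3072$. This exceeds $2(\log N)^Ab$ for $N$ large enough. Therefore $2^{r^\star}>a\log N/((A+6)\log\ell)$, which is the required lower bound. ∎

## References

[AAS26] M. Afzali, H. Ashtiani and S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033, 2026.

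[BB18] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46, 2018.

[BDKS20] C. Butucea, A. Dubois, M. Kroll and A. Saumard. Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26, 2020.

[Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.

[BRS23] C. Butucea, A. Rohde and L. Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51, 2023.

[CCV25] T. T. Cai, A. Chakraborty and L. Vuursteen. The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337, 2025.

[DF19] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

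[DF20] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[DJW18] J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 2018.

[GKK+20] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

[JMR20] M. Joseph, J. Mao and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[KLN+11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.* 40, 2011.

[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

[LBY23] M. Li, T. B. Berrett and Y. Yu. On robustness and local differential privacy. *Ann. Statist.* 51, 2023.

[Nat86] F. Natterer. *The Mathematics of Computerized Tomography.* Wiley and Teubner, 1986.

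[PAA24] A. F. Pour, H. Ashtiani and S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024.

[Sar23] M. Sart. Density estimation under local differential privacy and Hellinger loss. *Bernoulli* 29, 2023.
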